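# How many robots of a fleet need to be reconfigurable?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider elementary robots that assemble into poly-robots of at most $P$ units to carry loads over $T$ periods. Changing the assemblies between periods can reduce the fleet size. We ask how many robots need this ability, the others being joined into rigid poly-robots for the whole horizon. When every load may be carried in any period, we prove that $P(P-1)$ reconfigurable robots suffice to reach the minimum size of a fully reconfigurable fleet, whatever the demands, capacities and horizon. This bound is attained for all $P\ge 2$ and $T\ge 2$. The best bound that we can derive from earlier work is of order $P^3$.

The result rests on a theorem about integer partitions. If items of integer size at most $P$ fill each of $T$ bins to more than $P(P-1)$, they can be redistributed, without changing any bin total, so that one size occurs in every bin. Above $3P(P-1)$, such a size can be read from the item counts alone. This reduces makespan minimization on identical machines, with integer processing times at most $P$, to instances of average load below $3P^2$.

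**Keywords:** Fleet sizing; Reconfigurability; Limited flexibility; Identical machines; Zero-sum sequences.

## 1. Introduction

Some warehouse robots are built from identical units, called bots, that join into larger vehicles, called poly-robots. Chaikovskaia, Gayon and Quilliot study the number of bots needed to move a given set of loads. They compare a fleet whose assemblies are fixed once and for all with a fleet in which every bot can be reassigned in every period. The second fleet can be much smaller.

Reconfiguration also has a price. Assemblies that are taken apart during the day need quick couplings and the attention of staff. An operator may therefore prefer a hybrid fleet, made of rigid poly-robots and a pool of reconfigurable bots.

In this paper, we ask how large the pool must be for the hybrid fleet to be exactly as small as the fully reconfigurable one. A bound on the number of bots saved does not answer this question, since saving one bot may require reassigning many others. We determine the exact worst case when the demand is given over the whole horizon. It depends only on the size of the largest poly-robot. If at most four bots can be joined, for instance, a pool of twelve is always enough, however large the fleet.

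## 2. Literature review

We review three related lines of work and then summarize our contributions.

### Sizing a reconfigurable fleet

Our model is that of Chaikovskaia et al. With $K$ load types and poly-robots of at most $P$ bots, they show that reconfiguration saves at most $PK$ bots. They also observe that the problem contains Identical Machine Scheduling (IMS, or $P||C_{\max}$), with periods as machines. Bergé et al. (2024) give a $4/3$-approximation algorithm for the fully reconfigurable problem. To our knowledge, hybrid fleets have not been studied in this model. The idea that a little flexibility can give most of the benefit of full flexibility is familiar in manufacturing (Jordan and Graves, 1995).

### Balancing identical machines

The closest results concern IMS with $D$ distinct processing times, all at most $P$. Mnich and Wiese (2015) show that, in some optimal schedule, all machines receive the same jobs apart from a remainder bounded by an exponential function of $P$. Govzmann, Mnich and Omlor reduce the remaining load per machine to $2DP^2$. Their result is stated and proved in Jansen et al. (2024, Lemma 2). Jansen et al. (2025) use a balancing result of the same kind to construct small equivalent instances.

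Applied to the trips of an optimal fleet, the bound $2DP^2$ shows that a pool of $2P^3$ bots suffices. We know of no earlier bound of smaller order.

### Partition identities and zero sums

Let $P\ge2$, and take two multisets of integers from $\{1,\dots,P\}$ with the same sum. If this sum exceeds $P(P-1)$, they have proper nonempty submultisets with equal sums. This follows from Lambert (1987); see also Diaconis et al. (1996). Two sufficiently busy periods can thus always exchange trips. However, an exchange that spreads one size may remove another size from a period, so this fact does not make $T$ periods agree. Our main external tool is an addition theorem of Scherk (1955), through a standard consequence on short zero sums. Gao and Geroldinger (2006) survey this area.

### Contributions

Sections 3 and 4 define the hybrid fleet problem. In Section 5, we prove that any number of periods, each using more than $P(P-1)$ bots, can be made to share a poly-robot. For demand over the whole horizon, we deduce that a pool of $P(P-1)$ bots suffices and can be necessary. In Section 6, we give an explicit rule for choosing the shared poly-robot when each period uses more than $3P(P-1)$ bots. For IMS, this rule replaces the remaining load $2DP^2$ by $3P^2+P$. The proofs of the theorems are in the appendices.

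## 3. Assumptions and notations

A $p$-bot is a poly-robot made of $p$ bots, where $1\le p\le P$. In each of $T$ periods, it can make one trip with at most $c_{pk}$ loads of a single type $k$. A total of $d_k$ loads of type $k$ must be moved, and each may be moved in any period. The capacities are arbitrary, except that every type can be carried by some poly-robot.

A *hybrid fleet* consists of *rigid* poly-robots, which never change, and a *pool* of bots, which can be assembled anew among themselves in each period. We use the following notations.

| Notation | Meaning |
|---|---|
| $P,\ K,\ T$ | Largest poly-robot size, number of load types, number of periods |
| $N_W$ | Minimum number of bots in a fully rigid fleet |
| $N_R$ | Minimum number of bots in a fully reconfigurable fleet |
| $N(F)$ | Minimum number of bots in a hybrid fleet with a pool of at most $F$ bots |
| $F^*$ | Smallest $F$ such that $N(F)=N_R$ |

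The function $N(F)$ is nonincreasing and goes from $N(0)=N_W$ to $N_R$. Our aim is to bound $F^*$.

*Example.* Let $P=K=T=3$ and $(d_1,d_2,d_3)=(2,5,3)$, with $c_{pk}=1$ if $p\ge k$ and $c_{pk}=0$ otherwise. The loads require at least 21 bot-periods, and Table 1 gives two solutions with $N_R=7$ bots. In solution (a), no size occurs in all periods, so all seven bots must be in the pool. Solution (b) makes the same trips with a rigid 3-bot, a rigid 2-bot and a pool of two. Here $N(1)=N_W=8$, so $F^*=2$.

| | Period 1 | Period 2 | Period 3 |
|---|---|---|---|
| (a) | 3, 3, 1 | 2, 2, 2, 1 | 3, 2, 2 |
| (b) | **3, 2**, 1, 1 | **3, 2**, 2 | **3, 2**, 2 |

Table 1: Poly-robot sizes in two optimal solutions (rigid poly-robots in bold)

*Discussion of assumptions.* Our arguments only move trips between periods. They therefore preserve any cost that depends only on which trips are made, such as a fixed energy cost per trip of each kind. The freedom to move trips is essential, as Section 5.2 shows.

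## 4. Mathematical formulations

### 4.1. Hybrid fleet

Let $x^t_{pk}$ count the $p$-bots that carry type $k$ in period $t$. Let $y_p$ be the number of rigid $p$-bots, $f$ the size of the pool, and $z^t_p$ the number of $p$-bots assembled from the pool in period $t$. With all variables in $\mathbb N$,

$$
\begin{aligned}
N(F)=\min\quad & f+\sum_{p} p\,y_p\\
\text{subject to}\quad & \sum_{t}\sum_{p} c_{pk}\,x^t_{pk}\ge d_k && \forall k &&(1)\\
& \sum_k x^t_{pk}\le y_p+z^t_p && \forall p,\ \forall t &&(2)\\
& \sum_p p\,z^t_p\le f\le F && \forall t. &&(3)
\end{aligned}
$$

### 4.2. Schedules and cores

The *size* of a trip is the number of bots that make it. A *schedule* $S=(S_1,\dots,S_T)$ is a list of finite multisets of trips, with sizes in $\{1,\dots,P\}$. We write $\sigma(X)$ for the total size of a multiset $X$, and call $\sigma(S_t)$ the *workload* of period $t$. A *rearrangement* of $S$ redistributes its trips among the periods without changing any workload.

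Let $n_p(S)$ be the number of trips of size $p$, and $\tau_p(S)$ the number of periods that contain such a trip. The size $p$ is *common* if $\tau_p(S)=T$. A *core* of $S$ is a multiset of sizes contained in every $S_t$.

Take an optimal fully reconfigurable solution, and count each idle bot as an empty trip of size 1. This gives a schedule whose workloads all equal $N_R$. Every rearrangement of it still satisfies (1). If a rearrangement has a core $C$, we can assign the trips of $C$ to rigid poly-robots and the other trips to the pool. Hence

$$F^*\le N_R-\sigma(C).\tag{4}$$

## 5. Minimum number of reconfigurable bots

### 5.1. Demand over the whole horizon

The main step is the following result, in which the workloads need not be equal.

**Theorem 1 (Common size)** *If every workload of a schedule exceeds $P(P-1)$, then some rearrangement of the schedule has a common size.*

The proof is in Appendix A. Counting shows that some size has at least $T$ trips, but divisibility can prevent this size from being spread over all periods. We spread the sizes in decreasing order of priority, and we allow small trips to be merged temporarily into larger ones. In an extremal schedule, the sizes available for a suitable exchange then have almost distinct residues, which lets us apply Scherk's theorem.

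After applying Theorem 1, we can set aside one trip of the common size in each period and start again. This continues until some remaining workload is at most $P(P-1)$, which gives the next statement.

**Corollary 1** *Every schedule $S$ has a rearrangement with a core $C$ such that*
$$\sigma(C)\ge \min_t\sigma(S_t)-P(P-1).$$

We can now answer our question.

**Theorem 2 (Size of the pool)** *For every instance of the problem of Section 3,*
$$F^*\le P(P-1).\tag{5}$$
*For all $P\ge2$ and $T\ge2$, equality holds for some instances with two load types, 0-1 capacities and arbitrarily large $N_R$.*

The proof is in Appendix B. The bound does not depend on $K$, $T$, the capacities or the demands. Bergé et al. (2024) report that at most 14 MecaBotiX bots can be joined. In this model, a fleet of such bots never needs a pool of more than 182.

*Example where the bound is reached.* Let $P=4$ and $T=2$, with loads carried one at a time. Three loads require a 4-bot and four loads require at least a 3-bot. Twelve bots suffice, but only by forming three 4-bots in one period and four 3-bots in the other. Thus $F^*=N_R=12$.

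### 5.2. Demand per period

No bound in terms of $P$ holds when each load has a prescribed period. An instance of Chaikovskaia et al. (Section 6.2) shows this. Let $P\ge2$, and suppose that period 1 requires $jP$ trips of 1-bots and period 2 requires $j$ trips of $P$-bots. A fleet of $jP$ bots suffices, but only if all of them are in the pool.

## 6. Choice of the rigid poly-robots

Theorem 1 does not say which size becomes common. For larger workloads, we can take the size that accounts for the most work.

**Theorem 3 (Explicit choice)** *Suppose that every workload of a schedule $S$ exceeds $3P(P-1)$, and let $a$ be any size that maximizes $p\,n_p(S)$. Then $a$ is common in some rearrangement of $S$.*

We do not claim that the factor 3 is optimal, but the rule can fail at workload $(2P-1)(P-1)$. Let $P\ge2$ and $T>2P$. Give one period $2P-1$ trips of size $P-1$. Give every other period $P-1$ trips of each of the sizes $P-1$ and $P$. The rule selects $a=P$. In any rearrangement, the number of trips of size $P$ in a period is a multiple of $P-1$. There are only $(T-1)(P-1)$ such trips, so some period has none.

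Since the rule uses only the numbers $n_p$, it can be applied before a schedule is known.

**Corollary 2 (Identical machines)** *Consider an IMS instance with $T$ machines and $n_p$ jobs of length $p$, for $p=1,\dots,P$. Suppose that $\sum_p p\,n_p\ge 3P^2T$, and let $a$ maximize $p\,n_p$. Then $n_a\ge T$, and deleting $T$ jobs of length $a$ lowers the optimal makespan by exactly $a$. Repeating this step leaves an instance with average load below $3P^2$ and optimal makespan below $3P^2+P$. This instance can be computed in polynomial time, even when the data are encoded in binary.*

Both results are proved in Appendix C. The trips of the instances in Appendix B show that no rule which preassigns the same jobs to every machine can guarantee a remaining makespan below $P(P-1)$. The order $P^2$ is therefore optimal.

## 7. Conclusion

When loads may be carried in any period, the whole saving due to reconfiguration is obtained with a pool of $P(P-1)$ bots, and no smaller number works for all instances. The underlying result on partitions also gives a preprocessing rule for identical machines whose remaining load is independent of the number of job types.

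Several questions remain. Our proof of Theorem 1 uses an extremal choice and does not provide a polynomial algorithm for finding the rearrangement. The best threshold in Theorem 3 lies between $(2P-1)(P-1)$ and $3P(P-1)$. It would also be useful to know the worst value of $N(F)-N_R$ for intermediate pool sizes.

## Appendix A. Proof of Theorem 1

### Appendix A.1. Short zero sums

We use the following theorem of Scherk (1955). Let $U$ and $V$ be finite subsets of an abelian group, both containing $0$. If $u+v=0$ with $u\in U$ and $v\in V$ forces $u=v=0$, then $|U+V|\ge|U|+|V|-1$.

The next lemma is a known consequence. We include its short proof.

**Lemma 1** *Let $a,h\ge1$. Let $L$ be a multiset of at least $a$ integers, with at most $h$ elements in each residue class modulo $a$. Then some $Y\subseteq L$ satisfies $1\le|Y|\le h$ and $a\mid\sigma(Y)$.*

*Proof.* Suppose not. Then no element has residue $0$. Distribute the residues of the elements of $L$ into sets $Z_1,\dots,Z_h\subseteq\mathbb Z/a\mathbb Z$, with the $i$-th occurrence of each residue going to $Z_i$. Put $U_0=\{0\}$ and $U_i=U_{i-1}+(Z_i\cup\{0\})$.

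An equality $u+v=0$ with $u\in U_{i-1}$ and $v\in Z_i$ would give a nonempty zero sum of at most $i$ terms. Scherk's theorem therefore gives $|U_i|\ge|U_{i-1}|+|Z_i|$. Hence $|U_h|\ge1+|L|>a$, which is impossible. ∎

### Appendix A.2. An extremal schedule

Suppose that $S^0$ is a counterexample to Theorem 1.

A *bundle* is a set of at least two trips of the same period whose total size is at most $P$. *Merging* a bundle replaces it by one trip of that total size. A *coarsening* is a schedule obtained from a rearrangement of $S^0$ by merging disjoint bundles, possibly none.

There are finitely many coarsenings, and they all have the workloads of $S^0$. A rearrangement of a coarsening is a coarsening, because a merged trip can take its constituents with it. Merging a further bundle or undoing a merge also gives a coarsening.

For each size $p$, define the pair

$$
\phi_p(S)=\begin{cases}(\tau_p(S),\ n_p(S)) & \text{if } \tau_p(S)<T,\\ (T,\ -n_p(S)) & \text{if } \tau_p(S)=T.\end{cases}
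$$

Pairs are compared lexicographically. For the rest of this appendix, fix a coarsening $S$ that maximizes $(\phi_P,\phi_{P-1},\dots,\phi_1)$ lexicographically. The word "common" refers to $S$.

**Lemma 2**

(i) *If $s$ is common, then $s\ge2$ and every period contains exactly one trip of size $s$.*

(ii) *Suppose that $s$ is not common. Let $S'$ be a rearrangement of $S$ with $\tau_p(S')\ge\tau_p(S)$ for all $p\ge s$. Then $\tau_s(S')=\tau_s(S)$, and $S'$ has no bundle of total size $s$.*

*Proof.* (i) Some trip of size $s$ is a merged trip. Otherwise, undoing all merges would give a rearrangement of $S^0$ with a common size. In particular $s\ge2$.

Suppose that a period contains two trips of size $s$. By exchanging trips of equal size, we may assume that one of the two is merged. Undoing this merge keeps $\tau_s=T$, lowers $n_s$ and does not affect larger sizes. This contradicts the choice of $S$.

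(ii) A rearrangement preserves every $n_p$. So $\phi_p(S')\ge\phi_p(S)$ for all $p\ge s$, and maximality forces equality for all these $p$. In particular $\tau_s(S')=\tau_s(S)<T$.

Merging a bundle of total size $s$ in $S'$ would either raise $\tau_s$, or keep $\tau_s$ and raise $n_s$. In both cases $\phi_s$ increases and larger sizes are unaffected. This is again a contradiction. ∎

We will use two consequences, the second obtained by taking $S'=S$:

- A size that occurs twice in a period of $S$ is not common.
- The total size of any bundle of $S$ is common.

### Appendix A.3. Choice of two periods

The *weight* of size $p$ in a period is $p$ times the number of trips of size $p$ in that period. Let $w$ be the largest weight over all sizes and periods, and let $h=\lfloor w/P\rfloor$.

Size 1 is not common, so some period uses at most $P-1$ distinct sizes. Its workload exceeds $P(P-1)$. Hence $w>P$ and $h\ge1$.

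Let $a$ be the **smallest** size that has weight at least $hP$ in some period. Let $A$ be such a period, and let $m$ be its number of trips of size $a$.

We have $m\ge2$. Indeed, $m=1$ would force $a=P$ and $h=1$. By the minimality of $a$, the weight $w>P$ would then be attained by size $P$. This gives $w\ge2P$, contradicting $h=1$.

Thus $a$ is not common. Let $B$ be a period with no trip of size $a$, and let $\beta_p$ be its number of trips of size $p$. Our choices give

$$ma\ge hP,\qquad p\beta_p<hP\ \ (p<a),\qquad p\beta_p<(h+1)P\ \ (p>a).\tag{A.1}$$

**Lemma 3** *Let $b<s$ be sizes with $b\equiv s \pmod a$, $\beta_b\ge1$ and $\beta_s\ge2$. Then $b<a$, $s=a+b$, and $B$ contains exactly one trip of size less than $a$.*

*Proof.* Since $\beta_s\ge2$, the size $s$ is not common. Write $s=b+ia$. As $s\le P\le ma$, we have $1\le i<m$.

If $a$ divided $b$, then $2\le s/a\le m$, and $s/a$ trips of size $a$ would form a bundle of total size $s$ in $A$. This would make $s$ common. So $a$ does not divide $b$.

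Put $i'=\max(i,2)\le m$, and suppose that $i'a<s$. Then $i'$ trips of size $a$ form a bundle in $A$, so $i'a$ is common. Exchange this bundle with the trip of size $i'a$ in $B$, noting that $i'a\ne b$. Only sizes less than $s$ have moved. Period $B$ now contains a trip of size $b$ and $i$ trips of size $a$, which form a bundle of total size $s$. This contradicts Lemma 2(ii).

Hence $i'a\ge s>ia$. It follows that $i=1$ and $b\le a$. As $a$ does not divide $b$, we get $b<a$.

Finally, suppose that $B$ has a second trip of size $e<a$, possibly with $e=b$. The two trips form a bundle of total size $b+e<s$. So $b+e$ is common, and in particular differs from $a$. Exchange the two trips with the trip of size $b+e$ in $A$. Again only sizes less than $s$ have moved, and $A$ now contains the bundle $\{a,b\}$ of total size $s$. This contradicts Lemma 2(ii). ∎

### Appendix A.4. The exchange

Let $L\subseteq B$ consist of $\ell_p$ trips of each size $p$, where

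$$
\ell_p=\begin{cases}\lceil p\beta_p/P\rceil & \text{if } p\le a,\\ \max\big(\lceil p\beta_p/P\rceil-1,\ 0\big) & \text{if } p>a.\end{cases}
$$

This is possible because $\ell_p\le\beta_p$. Moreover, $L$ leaves out at least one trip of every size $p>a$ present in $B$.

By (A.1), $\ell_p\le h$ for all $p$. We also have

$$\ell_P\le h-1.\tag{A.2}$$

Indeed, $\ell_P=0$ if $a=P$, and otherwise $\ell_P=\max(\beta_P-1,0)$ with $\beta_P\le h$.

Next, $p\beta_p\le P\ell_p$ for $p\le a$, and $p\beta_p\le P\ell_p+P$ for $p>a$. Summing over $p$ gives

$$P(P-1)<\sigma(B)\le P|L|+P(P-a).\tag{A.3}$$

Hence $|L|\ge a$. We distinguish two cases.

*Case 1: the distinct sizes present in $L$ are pairwise incongruent modulo $a$.*

Lemma 1 gives a nonempty $Y\subseteq L$ with $|Y|\le h$ and $\sigma(Y)=ja$ for some integer $j\ge1$. By (A.2), $Y$ cannot consist of $h$ trips of size $P$. Thus $ja<hP\le ma$, so $j<m$.

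Exchange $Y$ with $j$ trips of size $a$ from $A$. Both periods now contain size $a$, so $\tau_a$ has increased. Neither period has lost its last trip of a size greater than $a$. This contradicts Lemma 2(ii), applied to the size $a$.

*Case 2: $L$ contains two sizes $b<s$ that are congruent modulo $a$.*

Then $s>a$ and $\ell_s\ge1$, so $s\beta_s>P$ and $\beta_s\ge2$. In particular $s$ is not common. By Lemma 3, $s=a+b$, and the only trip of $B$ with size less than $a$ is one trip of size $b$. Thus $\ell_b=1$.

We modify $L$ on the sizes $a+1,\dots,s$ by setting

$$\ell_p=\lfloor p\beta_p/P\rfloor\quad(a<p<s),\qquad \ell_s=\lfloor s\beta_s/P\rfloor-1.$$

We still have $0\le\ell_p\le\min(h,\beta_p)$ for all $p$. Since $\ell_s\le h-1$ and $s\le P$, inequality (A.2) still holds. Also, $L$ leaves out at least one trip of every size $p\ge s$ present in $B$.

For $p>a$, the inequality $\ell_p\ge1$ still implies $\beta_p\ge2$. (For $a<p<s$, this is because $p<P$.) By Lemma 3, the only possible pair of congruent sizes in $L$ is therefore $b,s$. Their residue class contains $1+\ell_s\le h$ trips. So every residue class contains at most $h$ trips of $L$.

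There are $b=s-a$ sizes in $\{a+1,\dots,s\}$, and each satisfies $p\beta_p\le P\lfloor p\beta_p/P\rfloor+P-1$. Since $\ell_b=1$ compensates for the unit subtracted from $\ell_s$,

$$
\sum_{p\le s}p\beta_p\ \le\ b+P\sum_{a<p\le s}\left\lfloor \frac{p\beta_p}{P}\right\rfloor+b(P-1)\ =\ P\sum_{p\le s}\ell_p+P(s-a).
$$

Adding the inequalities $p\beta_p\le P\ell_p+P$ for $p>s$ shows that (A.3) still holds. Hence $|L|\ge a$.

As in Case 1, we obtain $Y\subseteq L$ with $\sigma(Y)=ja$ and $1\le j<m$, and we exchange it with $j$ trips of size $a$ from $A$. No $\tau_p$ with $p\ge s$ decreases. Both periods now contain a trip of size $a$, and one of them contains the trip of size $b$. That period has a bundle of total size $a+b=s$, which contradicts Lemma 2(ii).

Both cases are impossible, so no counterexample exists. ∎

## Appendix B. Proof of Theorem 2

Corollary 1, applied to the schedule of Section 4.2, gives a core with $\sigma(C)\ge N_R-P(P-1)$. Then (5) follows from (4).

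For equality, fix $P\ge2$, $T\ge2$ and an integer $j\ge0$. Let $c_{P-1,1}=c_{P,1}=c_{P,2}=1$, and let all other capacities be zero. Take

$$d_1=P(T-1),\qquad d_2=P-1+jT,\qquad N=P(P-1)+jP.$$

The loads require at least $(P-1)d_1+Pd_2=TN$ bot-periods, so $N_R\ge N$.

Conversely, take $j$ rigid $P$-bots and a pool of $P(P-1)$ bots. The pool forms $P-1$ poly-robots of size $P$ in the first period, and $P$ poly-robots of size $P-1$ in each other period. This meets the demand, so $N_R=N$.

Now consider any feasible hybrid fleet of $N$ bots. The count of bot-periods is tight. Hence no bot is ever idle, and the trips are exactly $d_1$ trips of size $P-1$ and $d_2$ trips of size $P$.

Let $u_t$ be the number of trips of size $P-1$ in period $t$. Since $P$ divides $N$, it divides $(P-1)u_t$, and therefore $u_t$. As $\sum_t u_t=P(T-1)$, one period has $u_t=0$ and another has $u_t\ge P$. A rigid $(P-1)$-bot would be idle in the former period, so there is none. In the latter period, the pool must then supply at least $P(P-1)$ bots. ∎

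## Appendix C. Proofs of Theorem 3 and Corollary 2

### Appendix C.1. Theorem 3

By Corollary 1, we may assume that $S$ has a core $C$ with $\sigma(C)>2P(P-1)$. If $a\in C$, we are done, so suppose that $a\notin C$. Let $\gamma_p$ be the multiplicity of $p$ in $C$, and put $M=a\,n_a/T$. The choice of $a$ gives

$$p\gamma_p\le p\,n_p/T\le M\qquad\text{for all } p.\tag{C.1}$$

We claim that some nonempty $Y\subseteq C$ satisfies $a\mid\sigma(Y)$ and $\sigma(Y)\le M$.

Suppose not. For $g\ge0$, let $C_g$ be the part of $C$ with sizes in the interval $(P-(g+1)a,\ P-ga]$. Distinct sizes in $C_g$ are incongruent modulo $a$. If $C_g$ is nonempty, let $q$ be its largest size and put $h=\lfloor M/q\rfloor$. By (C.1), $h\ge1$.

Select $\min(\gamma_p,h)$ trips of each size $p$ in $C_g$. Any $h$ or fewer of them have total size at most $M$, so Lemma 1 shows that at most $a-1$ trips are selected. Since $M<2hq$, inequality (C.1) gives $p\gamma_p\le2q\min(\gamma_p,h)$ for these sizes. Therefore

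$$\sigma(C_g)\le 2(a-1)(P-ga)^+ .$$

Write $P=ua+r$ with $u\ge1$ and $0\le r<a$. Then

$$a\sum_{g\ge0}(P-ga)^+=(u+1)ar+\frac{u(u+1)}2a^2\le 2uar+u^2a^2\le P^2 .$$

Thus $\sigma(C)\le2P^2(a-1)/a\le2P(P-1)$. This contradiction proves the claim.

Write $\sigma(Y)=ja$, so that $1\le j\le n_a/T$. If some period has no trip of size $a$, another has more than $n_a/T\ge j$ such trips. Exchange $j$ of them with the copy of $Y$ in the first period. Both periods now contain size $a$. The periods that still lack this size have not been modified, so they still contain $Y$. Repeating the exchange makes $a$ common. ∎

### Appendix C.2. Corollary 2

Take an optimal schedule that minimizes the sum of the squared loads. Its loads differ by at most $P$. Otherwise, moving a job from a most loaded machine to a least loaded one would lower this sum without increasing the makespan.

If the average load is at least $3P^2$, every load is therefore at least $3P^2-P>3P(P-1)$. Theorem 3 gives an optimal schedule with a job of length $a$ on every machine. Hence $n_a\ge T$, and deleting $T$ such jobs lowers the optimum by at least $a$. It lowers the optimum by at most $a$, since one job can be added back to each machine. When the process stops, the average load is below $3P^2$, so the optimal makespan is below $3P^2+P$.

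It remains to perform the steps efficiently. Each step lowers a largest value $p\,n_p$ by $pT$. If the rule is run until all these values are at most an integer $\theta$, the number of steps spent on length $p$ is

$$\left\lceil \frac{(p\,n_p-\theta)^+}{pT}\right\rceil,$$

where $n_p$ is the initial count. A binary search finds the smallest $\theta\ge0$ for which the remaining total length is still at least $3P^2T$. From that point, the process stops after at most one further step for each length present in the instance. ∎

## References

P. Bergé, M. Chaikovskaia, J.-P. Gayon, and A. Quilliot. Approximation algorithms for job scheduling with reconfigurable resources. arXiv:2401.00419, 2024.

M. Chaikovskaia, J.-P. Gayon, and A. Quilliot. Optimization of a fleet of reconfigurable robots. Manuscript, LIMOS, Clermont-Ferrand.

P. Diaconis, R. L. Graham, and B. Sturmfels. Primitive partition identities. In *Combinatorics, Paul Erdős is Eighty*, volume 2, pages 173–192. János Bolyai Mathematical Society, 1996.

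W. Gao and A. Geroldinger. Zero-sum problems in finite abelian groups: a survey. *Expositiones Mathematicae*, 24(4):337–369, 2006.

K. Jansen, K. Kahler, and E. Zwanger. Exact and approximate high-multiplicity scheduling on identical machines. arXiv:2404.17274, 2024.

K. Jansen, K. Kahler, and C. Wambsganz. Equivalent instances for scheduling and packing problems. arXiv:2512.10635, 2025.

W. C. Jordan and S. C. Graves. Principles on the benefits of manufacturing process flexibility. *Management Science*, 41(4):577–594, 1995.

J.-L. Lambert. Une borne pour les générateurs des solutions entières positives d'une équation diophantienne linéaire. *Comptes Rendus de l'Académie des Sciences de Paris, Série I*, 305:39–40, 1987.

M. Mnich and A. Wiese. Scheduling and fixed-parameter tractability. *Mathematical Programming*, 154:533–562, 2015.

P. Scherk. Distinct elements in a set of sums (solution to Problem 4466). *American Mathematical Monthly*, 62(1):46–47, 1955.
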